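# A nested Bregman extragradient algorithm for equilibrium problems beyond the weak Minty threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeghad proved that a self-adaptive Bregman extragradient algorithm converges weakly for pseudomonotone equilibrium problems in reflexive Banach spaces. We keep the other hypotheses of that theorem and replace pseudomonotonicity by a finite chain of weak Minty conditions on proximal regularizations of the bifunction. A nested form of the algorithm then converges weakly, provided that every solution satisfies the first condition of the chain. Depth zero is the original theorem.

For hypomonotone bifunctions in Hilbert space, a chain exists whenever the weak Minty modulus $\rho$ satisfies $\rho s_*<1$, where $s_*$ measures the negative real spectrum of the problem. For $L$-Lipschitz variational inequalities, $s_*\le L$ and $s_*$ may vanish. This extends the range $\rho L<1$, the widest known to us for explicit methods. The algorithm needs the parameters of the chain, and its cost is exponential in the depth. Among methods that stay in the span of the operator values, the threshold is sharp and an exponential cost is unavoidable.

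**Keywords.** Equilibrium problem, extragradient algorithm, Bregman distance, weak Minty condition, nonmonotone variational inequality

**AMS subject classifications.** 65K15, 47J25, 90C33

## 1. Introduction

Let $\mathcal S$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $B:\mathcal S\times\mathcal S\to\mathbb R$. We study the equilibrium problem

$$\text{find } v\in\mathcal S \text{ such that } B(v,t)\ge0\quad\forall t\in\mathcal S. \tag{1}$$

For $F:\mathcal S\to E^*$ and a convex function $h$, the choice

$$B(v,t)=\langle Fv,t-v\rangle+h(t)-h(v) \tag{2}$$

gives a mixed variational inequality.

The extragradient method for (1) was studied in [24]. It was equipped with an explicit step size in [15] and with a Bregman distance $D$ in [8]. Zeghad [26] added two parameters $\tau,\mu$ and allowed the step size to increase:

$$\begin{aligned}
t_m&=\arg\min_{y\in\mathcal S}\{\tau\gamma_mB(v_m,y)+D(y,v_m)\},\\
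v_{m+1}&=\arg\min_{y\in\mathcal S}\{\mu\gamma_mB(t_m,y)+D(y,v_m)\},\\
\gamma_{m+1}&=\min\{\zeta\delta_m/M_m,\ \omega_m\gamma_m+\sigma_m\}.
\end{aligned}\tag{3}$$

Here $\delta_m=D(t_m,v_m)+D(v_{m+1},t_m)$ and $M_m=B(v_m,v_{m+1})-B(v_m,t_m)-B(t_m,v_{m+1})$. The quotient is read as $+\infty$ if $M_m\le0$. Theorem 3.1 of [26] gives weak convergence to a solution when $B$ is pseudomonotone and satisfies a Lipschitz-type condition and a weak closedness condition.

Pseudomonotonicity ensures that each solution $p$ is a *Minty point*, that is, $B(t,p)\le0$ for all $t\in\mathcal S$. Projection methods for nonmonotone equilibrium problems [5, 23] still assume that such a point exists.

More is known for $L$-Lipschitz variational inequalities in Euclidean space. With $A=F+N_{\mathcal S}$, the *weak Minty condition* asks for a solution $p$ such that

$$\langle w,t-p\rangle\ge-\rho\|w\|^2\qquad\text{whenever } w\in At. \tag{4}$$

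Explicit methods were obtained for $\rho L<1/8$ in [6], for $\rho L<1/2$ in [19], for $\rho L<1-1/e$ in [11], and for $\rho L<1$ in [1, 20]. Proximal methods [4, 9, 16] allow any $\rho$, but they presuppose that resolvents with parameter larger than $\rho$ can be evaluated.

Two questions follow. Can the theorem of [26] be freed from Minty points? Is the Lipschitz constant really what limits $\rho$? We obtain the following answers.

1. Under the remaining hypotheses of [26], a nested form of (3) converges weakly if $B$ and its regularizations satisfy a chain of Bregman weak Minty conditions, and all solutions satisfy the first one (Theorem 3.1). For bifunctions (2) with $F$ uniformly continuous on bounded sets, a chain exists throughout the range $\rho L<1$, for every admissible kernel (Corollary 3.1).
2. For hypomonotone bifunctions in Hilbert space, a chain exists as soon as $\rho s_*<1$ (Theorem 3.2). Here $s_*$ is the supremum of those $s>0$ for which $A+sI$ has no Lipschitz inverse on its range, and $s_*=0$ if there are none. The product $\rho L$ may be arbitrarily large.
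3. An error bound gives strong convergence (Theorem 3.3). For Lipschitz mixed variational inequalities in Hilbert space with $\rho s_*<1$, a residual $\eta$ is reached in $O(\eta^{-2})$ iterations, with a constant exponential in the depth (Theorem 3.4).
4. Methods that stay in the span of the operator values can fail when $\rho s_*=1$, and they cannot avoid an exponential constant (Proposition 4.1).

Several ingredients are borrowed. A single relaxed proximal layer around an inner solver appears, in Euclidean space, in [1, 14, 20], and without relaxation in [17]. Our acceptance test follows the relative error criteria of Solodov and Svaiter [22]. Moving a parameter in small steps is the classical method of continuity, which gives nested contractions for monotone equations in [12] and a stability theorem in [3]. The lower bounds adapt standard arguments on Krylov methods [7, 13]. Our contribution is to nest weak Minty layers, to do so for bifunctions and Bregman distances, and to identify the resulting threshold.

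Section 2 fixes the definitions. Section 3 contains the algorithm and its analysis, Section 4 gives examples and lower bounds, and Section 5 concludes.

## 2. Preliminaries

As in [26], the convex kernel $\varphi:E\to\mathbb R$ is assumed throughout to be

- **(C1)** Legendre, supercoercive and bounded on bounded sets;
- **(C2)** uniformly Fréchet differentiable on bounded sets;
- **(C3)** totally convex on bounded sets.

Write $g=\nabla\varphi$ and

$$D(x,y)=\varphi(x)-\varphi(y)-\langle g(y),x-y\rangle,\qquad \Delta(x,y)=D(x,y)+D(y,x)=\langle g(x)-g(y),x-y\rangle.$$

The three-point identity reads

$$\langle g(x)-g(t),y-t\rangle=D(y,t)+D(t,x)-D(y,x). \tag{5}$$

By *the Hilbert setting* we mean that $E$ is a Hilbert space and $\varphi=\frac12\|\cdot\|^2$.

**Lemma 2.1** ([2, 25]; see also [26, Section 2]).

(a) The map $g:E\to E^*$ is a strictly monotone bijection. Both $g$ and $g^{-1}$ are bounded and uniformly continuous on bounded sets.

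(b) If $(y_n)$ is bounded and $D(x_n,y_n)\to0$, then $x_n-y_n\to0$.

(c) For each $p\in E$, the sublevel sets of $D(p,\cdot)$ are bounded.

**Lemma 2.2.** Let $f:\mathcal S\to\mathbb R$ be convex and lower semicontinuous, and let $x\in E$. Then $f+D(\cdot,x)$ has a unique minimizer $x^+$ on $\mathcal S$, and

$$f(y)-f(x^+)\ge\langle g(x)-g(x^+),y-x^+\rangle\qquad\forall y\in\mathcal S.$$

*Proof.* The function $f$ has a continuous affine minorant. Hence the objective is coercive, strictly convex and weakly lower semicontinuous. For the inequality, compare $x^+$ with $x^++\theta(y-x^+)$, use the convexity of $f$, and let $\theta\downarrow0$. ∎

**Lemma 2.3** (Ky Fan [10]). Let $K(x)$, $x\in\mathcal S$, be weakly compact subsets of $E$. If $\operatorname{conv}\{x_1,\dots,x_n\}\subset\bigcup_iK(x_i)$ for every finite family in $\mathcal S$, then $\bigcap_xK(x)\ne\emptyset$.

**Definition 2.1.** A *certificate* of a bifunction $G$ is a triple $(t,w,\varepsilon)\in\mathcal S\times E^*\times[0,\infty)$ such that

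$$G(t,y)\ge\langle w,y-t\rangle-\varepsilon\qquad\forall y\in\mathcal S.$$

We work in one of two modes.

- In the *general mode*, every certificate is admissible.
- In the *exact mode*, only certificates with $\varepsilon=0$ are admissible. This mode may be chosen when $B$ has the form (2) with $F$ uniformly continuous on bounded sets.

**Definition 2.2.** Let $\rho\ge0$. A point $p\in\mathcal S$ is a *$\rho$-Minty point* of $G$ if every admissible certificate of $G$ satisfies

$$\big\langle w,\ p-g^{-1}(g(t)+\rho w)\big\rangle\le\varepsilon. \tag{6}$$

**Remark 2.1.** A Minty point is a $0$-Minty point. Since $g^{-1}$ is monotone, (6) becomes weaker as $\rho$ increases.

In the Hilbert setting, (6) reads $\langle w,p-t\rangle\le\rho\|w\|^2+\varepsilon$. In the exact mode this is (4). In the general mode, for $\rho>0$, it holds whenever each $t$ admits some $y\in\mathcal S$ with $G(t,y)+\|y-p\|^2/(4\rho)\le0$. To see this, write $p-t=(p-y)+(y-t)$ and apply Young's inequality.

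**Definition 2.3.** For $\ell\ge0$, the bifunction $B$ is *$\ell$-hypomonotone* if $B(x,y)+B(y,x)\le\ell\Delta(x,y)$ on $\mathcal S\times\mathcal S$.

Finally, for $s\ge0$ and $\xi\in E^*$ we define the regularization

$$B_{s,\xi}(x,y)=B(x,y)+\langle s\,g(x)-\xi,\ y-x\rangle.$$

## 3. Main results

The algorithm consists of nested processes called runs. A run for a bifunction $G$ emits an infinite stream of certificates of $G$, unless its caller abandons it.

**Algorithm 3.1** (nested Bregman extragradient algorithm).

**Initialization.** Choose a depth $k\ge0$ and numbers $\lambda_j>\rho_j\ge0$ for $0\le j<k$. Put $\beta_j=\lambda_j-\rho_j$. Choose $\gamma_0>0$, $\zeta\in(0,1)$ and $0<\mu\le\tau<1/\zeta$. Choose $\omega_m\ge1$ and $\sigma_m\ge0$ with $\sum(\omega_m-1)<\infty$ and $\sum\sigma_m<\infty$. Take $v\in\mathcal S$ and start $\mathsf{Run}_0(B,v)$.

**$\mathsf{Run}_k(G,v)$.** Let $v_0$ minimize $D(\cdot,v)$ on $\mathcal S$, and iterate (3) with $G$ in place of $B$. After iteration $m$, emit $(t_m,w_m,\varepsilon_m)$. In the general mode,

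$$w_m=\frac{g(v_m)-g(v_{m+1})}{\mu\gamma_m},\qquad \varepsilon_m=\langle w_m,v_{m+1}-t_m\rangle-G(t_m,v_{m+1}).$$

In the exact mode, $G$ has the form (2) with some operator $\Phi$ in place of $F$, and

$$w_m=\frac{g(v_m)-g(t_m)}{\tau\gamma_m}+\Phi t_m-\Phi v_m,\qquad\varepsilon_m=0.$$

**$\mathsf{Run}_j(G,v)$ for $j<k$.** Set $v_0=v$ and $m=0$.

*Step 1.* Start $\mathsf{Run}_{j+1}(G^m,v_m)$, where

$$G^m(x,y)=G(x,y)+\lambda_j^{-1}\langle g(x)-g(v_m),y-x\rangle.$$

*Step 2.* Take its next certificate $(t,w',\varepsilon)$ and compute

$$w=w'+\frac{g(v_m)-g(t)}{\lambda_j},\qquad u=g^{-1}(g(t)+\rho_jw),\qquad v^+=g^{-1}(g(v_m)-\beta_jw).$$

Emit $(t,w,\varepsilon)$.

*Step 3.* If

$$\|w'\|\le\|w\|\quad\text{and}\quad\varepsilon+\|w\|\,\|u-v^+\|\le\frac{D(v^+,v_m)}{2\beta_j}, \tag{7}$$

then make an *update*: abandon the inner run, set $v_{m+1}=v^+$, increase $m$ and go to Step 1. Otherwise return to Step 2.

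**Remark 3.1.** If a run with $j<k$ makes only finitely many updates, we extend $(v_m)$ by its last value. The *iterates of the algorithm* are the points $v_m$ of $\mathsf{Run}_0(B,v)$. For $k=0$ they are those of (3). At every depth, the only optimization problems solved are the two convex programs in (3) and one Bregman projection at the start of each innermost run.

### 3.1. Weak convergence

**Assumption 3.1.**

- **(A1)** $B(x,x)=0$, and $B(x,\cdot)$ is convex and lower semicontinuous, for all $x\in\mathcal S$.
- **(A2)** There is $L>0$ such that $B(x,z)-B(x,t)-B(t,z)\le L\,(D(t,x)+D(z,t))$ for all $x,t,z\in\mathcal S$.

Put $s_0=0$ and $s_{j+1}=s_j+1/\lambda_j$. Let $\mathcal F_0=\{B\}$, and let $\mathcal F_j=\{B_{s_j,\xi}:\xi\in E^*\}$ for $j\ge1$. Every run at level $j$ is then applied to a member of $\mathcal F_j$.

**Assumption 3.2** (chain condition). For $j<k$, every member of $\mathcal F_j$ has a $\rho_j$-Minty point. Every member of $\mathcal F_k$ has a Minty point.

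For $G\in\mathcal F_j$, let $\Omega_j(G)$ be the set of these points.

By (5), $\langle g(x)-g(t),z-t\rangle\le D(t,x)+D(z,t)$. Thus $B_{s,\xi}$ inherits (A1), and it satisfies (A2) with constant $L+s$.

Call an uninterrupted run for $G\in\mathcal F_j$ *successful* if

- $(v_m)$ is bounded, and $D(p,v_m)$ converges for every $p\in\Omega_j(G)$;
- it emits only admissible certificates of $G$, and among them is a sequence $(t_m,w_m,\varepsilon_m)$ with $t_m-v_m\to0$, $w_m\to0$ and $\varepsilon_m\to0$.

The first lemma is essentially the analysis of [8, 26].

**Lemma 3.1.** Under Assumptions 3.1 and 3.2, every run at level $k$ is successful.

*Proof.* Let $L'=L+s_k$. By (A2) and induction, $\gamma_m\ge\min\{\gamma_0,\zeta/L'\}$. Since $\gamma_{m+1}\le\omega_m\gamma_m+\sigma_m$, the summability assumptions imply that $(\gamma_m)$ converges [18]. Its limit is positive. Also $\gamma_{m+1}M_m\le\zeta\delta_m$ for all $m$.

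Lemma 2.2 gives, for all $y\in\mathcal S$,

$$\tau\gamma_m\big(G(v_m,y)-G(v_m,t_m)\big)\ge\langle g(v_m)-g(t_m),y-t_m\rangle, \tag{8}$$

$$\mu\gamma_m\big(G(t_m,y)-G(t_m,v_{m+1})\big)\ge\langle g(v_m)-g(v_{m+1}),y-v_{m+1}\rangle. \tag{9}$$

The emitted triples are certificates, by (9) in the general mode and by (8) in the exact mode. Taking $y=t_m$ in (9) shows that $\varepsilon_m\ge0$.

Taking $y=v_{m+1}$ in (8) gives

$$G(t_m,v_{m+1})\ge\frac{\langle g(v_m)-g(t_m),v_{m+1}-t_m\rangle}{\tau\gamma_m}-M_m. \tag{10}$$

Let $p$ be a Minty point of $G$. Put $y=p$ in (9), insert (10), and use (5) twice. Since $\mu\le\tau$, the term $-(1-\mu/\tau)D(v_{m+1},v_m)$ can be dropped, and we obtain

$$D(p,v_{m+1})\le D(p,v_m)-\frac\mu\tau\Big(1-\tau\zeta\frac{\gamma_m}{\gamma_{m+1}}\Big)\delta_m. \tag{11}$$

The bracket tends to $1-\tau\zeta>0$. Hence $D(p,v_m)$ converges and $\delta_m\to0$.

By Lemma 2.1, $(v_m)$ and $(t_m)$ are bounded, $t_m-v_m\to0$ and $v_{m+1}-t_m\to0$. Uniform continuity of $g$, and of $\Phi$ in the exact mode, gives $w_m\to0$. In the general mode, (10) and $M_m\le L'\delta_m$ give $\varepsilon_m\to0$. ∎

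**Lemma 3.2.** Under Assumptions 3.1 and 3.2, every run at every level is successful.

*Proof.* We use downward induction, starting from Lemma 3.1. Let $j<k$, and drop the index $j$ from $\lambda,\rho,\beta$.

If $(t,w',\varepsilon)$ is an admissible certificate of $G^m$, then $(t,w,\varepsilon)$ is one of $G$. The definitions in Step 2 give

$$g(u)-g(v^+)=\lambda w',\qquad g(t)-g(v_m)=\lambda(w'-w). \tag{12}$$

Let $p\in\Omega_j(G)$. At an update, (5), (6) and (7) yield

$$\begin{aligned}
D(p,v_{m+1})&=D(p,v_m)-D(v_{m+1},v_m)+\beta\langle w,p-v_{m+1}\rangle\\
&\le D(p,v_m)-D(v_{m+1},v_m)+\beta\big(\varepsilon+\|w\|\,\|u-v_{m+1}\|\big)\\
&\le D(p,v_m)-\tfrac12D(v_{m+1},v_m).
\end{aligned}\tag{13}$$

So $D(p,v_m)$ converges and $(v_m)$ is bounded.

*Case 1: there are infinitely many updates.* Let $(t_m,w_m,\varepsilon_m)$ be the certificate used in update $m$. By (13), $D(v_{m+1},v_m)\to0$. Lemma 2.1 then gives $\beta w_m=g(v_m)-g(v_{m+1})\to0$. By (7), $w'_m\to0$ and $\varepsilon_m\to0$. By (12) and Lemma 2.1(a), $t_m-v_m\to0$.

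*Case 2: there are finitely many updates.* Let $\bar v$ be the last iterate. The last inner run is never abandoned, so it is successful. It therefore emits a sequence of certificates with $t$ bounded, $w'\to0$ and $\varepsilon\to0$.

Along this sequence $w$, $u$ and $v^+$ are bounded, and $u-v^+\to0$ by (12). Each term fails (7), so it satisfies

$$\|w\|<\|w'\|\qquad\text{or}\qquad D(v^+,\bar v)<2\beta\big(\varepsilon+\|w\|\,\|u-v^+\|\big).$$

Both right-hand sides tend to zero. Along the terms of the second kind, Lemma 2.1 gives $\beta w=g(\bar v)-g(v^+)\to0$. Hence $w\to0$ along the whole sequence, and (12) gives $t\to\bar v$. ∎

From now on, $(t_m,w_m,\varepsilon_m)$ denotes the sequence of certificates that Lemma 3.2 provides for $\mathsf{Run}_0(B,v)$.

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold, together with

- **(A3)** if $x_n\in\mathcal S$, $x_n\rightharpoonup x$ and $\liminf_nB(x_n,y)\ge0$ for all $y\in\mathcal S$, then $x$ solves (1).

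Then the iterates of Algorithm 3.1 are bounded, and each of their weak cluster points solves (1).

If, in addition, $g$ is weakly sequentially continuous and every solution belongs to $\Omega_0(B)$, then $(v_m)$ and $(t_m)$ converge weakly to the same solution.

*Proof.* Lemma 3.2 gives boundedness and $t_m-v_m\to0$. For every $y\in\mathcal S$,

$$B(t_m,y)\ge\langle w_m,y-t_m\rangle-\varepsilon_m\to0.$$

By (A3), all weak cluster points are solutions.

Under the additional hypotheses, let $p$ and $q$ be two weak cluster points. Both lie in $\Omega_0(B)$, so $D(p,v_m)-D(q,v_m)$ converges. Hence $\langle g(v_m),p-q\rangle$ converges. Computing its limit along the two subsequences gives $\langle g(p)-g(q),p-q\rangle=0$. Thus $p=q$. ∎

Under the hypotheses of [26, Theorem 3.1], conditions (A1)–(A3) hold, solutions exist, and all of them are Minty points. That theorem is therefore the case $k=0$. We now construct chains of positive depth.

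**Lemma 3.3.** Let Assumption 3.1 hold.

(a) If $B$ is $\ell$-hypomonotone and $s>\ell$, then every $B_{s,\xi}$ has a Minty point. Each such point solves the equilibrium problem for $B_{s,\xi}$.

(b) If $B$ has the form (2) with $F$ continuous, then $B$ is $L$-hypomonotone.

*Proof.* (a) Put $G=B_{s,\xi}$ and $a=s-\ell$, so that $G(x,y)+G(y,x)\le-a\Delta(x,y)$. The sets

$$K(x)=\{y\in\mathcal S:\ G(x,y)+aD(y,x)\le0\}$$

are closed, convex and bounded, hence weakly compact.

Suppose that a convex combination $y=\sum\theta_ix_i$ lies in no $K(x_i)$. Then $G(y,x_i)\le-G(x_i,y)-aD(y,x_i)<0$ for all $i$. This contradicts $0=G(y,y)\le\sum\theta_iG(y,x_i)$. So Lemma 2.3 provides a point in all the sets $K(x)$, and it is a Minty point.

Now let $p$ be any Minty point of $G$. Let $z\in\mathcal S$ and $y=p+\theta(z-p)$ with $0<\theta<1$. Convexity and (A2), applied to the triple $(y,p,y)$, give

$$\theta G(p,z)\ge G(p,y)\ge-G(y,p)-(L+s)\Delta(y,p)\ge-(L+s)\,\theta\,\langle g(y)-g(p),z-p\rangle.$$

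Divide by $\theta$ and let $\theta\downarrow0$ to get $G(p,z)\ge0$.

(b) Fix $x,y\in\mathcal S$. Put $x_\theta=x+\theta(y-x)$, $f(\theta)=\langle Fx_\theta,y-x\r'angle$ and $\psi(\theta)=\varphi(x_\theta)$. Condition (A2) for $(x_{\theta-\eta},x_\theta,x_{\theta+\eta})$ reads

$$\eta\big(f(\theta-\eta)-f(\theta)\big)\le L\Big(\int_{-\eta}^{\eta}\psi'(\theta+r)\,dr-\eta\psi'(\theta-\eta)-\eta\psi'(\theta)\Big).$$

Integrate over $\theta\in[\eta,1-\eta]$. The left side becomes $\eta^2(f(0)-f(1))+o(\eta^2)$.

For the right side, put $J(r)=\int_\eta^{1-\eta}\psi'(\theta+r)\,d\theta$. Continuity of $\psi'$ gives $J(r)=J(0)+r\Delta(x,y)+o(\eta)$, uniformly for $|r|\le\eta$. So the right side becomes $L\eta^2\Delta(x,y)+o(\eta^2)$.

Therefore $B(x,y)+B(y,x)=f(0)-f(1)\le L\Delta(x,y)$. ∎

**Corollary 3.1.** Let $B$ satisfy Assumption 3.1 and have a $\rho$-Minty point. If $B$ is $\ell$-hypomonotone and $\rho\ell<1$, then Assumption 3.2 holds with $k=1$, $\rho_0=\rho$ and any $\lambda_0\in(\rho,1/\ell)$. In the exact mode, $\rho L<1$ is sufficient.

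This follows directly from Lemma 3.3. Deeper chains go further.

Consider the Hilbert setting, with $B$ $\ell$-hypomonotone. Let $At$ be the set of all $w$ such that $(t,w,0)$ is a certificate of $B$. Then $p$ solves the problem for $B_{s,\xi}$ exactly when $\xi\in Ap+sp$. Define

$$\chi(s)=\inf\Big\{\frac{\|w-w'+s(t-t')\|}{\|t-t'\|}:\ w\in At,\ w'\in At',\ t\ne t'\Big\},$$

$$s_*=\sup\big(\{0\}\cup\{s>0:\chi(s)=0\}\big).$$

For a bounded linear operator $A$, we have $\chi(s)=0$ exactly when $-s$ is an approximate eigenvalue of $A$.

Hypomonotonicity gives $\langle w-w',t-t'\rangle\ge-\ell\|t-t'\|^2$. Hence $\chi(s)\ge s-\ell$ and $s_*\le\ell$.

**Lemma 3.4.** In the Hilbert setting, let $B$ be $\ell$-hypomonotone and satisfy Assumption 3.1. Suppose that $a\ge0$ and $\chi>0$ on $[a,\infty)$. Then $\chi\ge c$ on $[a,\infty)$ for some $c\in(0,\infty)$.

For any such $c$, any $s\ge a$ and any $\xi$, the problem for $B_{s,\xi}$ has a unique solution $p$. Every certificate of $B_{s,\xi}$ satisfies

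$$\|t-p\|\le\frac{\|w\|}{c}+\Big(1+\frac{|\ell+1-s|}{c}\Big)\sqrt\varepsilon. \tag{14}$$

*Proof.* The function $\chi$ is $1$-Lipschitz or identically $+\infty$, and $\chi(s)\ge s-\ell$. So $c$ exists. For $s\ge a$, the inverse of $A+sI$ is then single-valued and $1/c$-Lipschitz on the range of $A+sI$.

By Lemma 3.3(a), this range is $E$ when $s>\ell$. Suppose that it is $E$ for some $s'\ge a$, and let $|s-s'|<c$. The map

$$x\mapsto(A+s'I)^{-1}\big(\xi+(s'-s)x\big)$$

is a contraction of $E$, and its fixed point satisfies $\xi\in Ax+sx$. Finitely many such steps reach any $s\ge a$. This proves existence and uniqueness.

Given a certificate $(t,w,\varepsilon)$ of $B_{s,\xi}$, put $b=w-st+\xi$. Then $(t,b,\varepsilon)$ is a certificate of $B$. Choose $t'$ and $b'\in At'$ with $b'+(\ell+1)t'=b+(\ell+1)t$. We have

$$\ell\|t-t'\|^2\ge B(t,t')+B(t',t)\ge\langle b-b',t'-t\rangle-\varepsilon=(\ell+1)\|t-t'\|^2-\varepsilon,$$

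so $\|t-t'\|\le\sqrt\varepsilon$. Finally,

$$c\|t'-p\|\le\|b'+st'-\xi\|=\|w+(s-\ell-1)(t'-t)\|,$$

and (14) follows. ∎

**Theorem 3.2.** In the Hilbert setting, let $B$ be $\ell$-hypomonotone, satisfy Assumption 3.1 and have a $\rho$-Minty point. If

$$\rho\,s_*<1,$$

then Assumption 3.2 holds for a finite chain with $\rho_0=\rho$. If also (A3) holds and every solution is a $\rho$-Minty point, then Algorithm 3.1 with this chain converges weakly to a solution.

*Proof.* Choose $\lambda_0>\rho$ with $s_1=1/\lambda_0>s_*$, and apply Lemma 3.4 with $a=s_1$. Put $C=1+(\ell+1)/c$. Let $\bar\rho=1/c$ in the exact mode and $\bar\rho=1/c+C^2/4$ in the general mode.

For $s_1\le s\le\ell$, (14) shows that every admissible certificate of $B_{s,\xi}$ satisfies

$$\langle w,p-t\rangle\le\frac{\|w\|^2}{c}+C\|w\|\sqrt\varepsilon\le\bar\rho\|w\|^2+\varepsilon. \tag{15}$$

Thus $p$ is a $\bar\rho$-Minty point of $B_{s,\xi}$.

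Take $\rho_j=\bar\rho$ and $\lambda_j=2\bar\rho$ for $j\ge1$, and let $k$ be the first index with $s_k>\ell$. Lemma 3.3(a) supplies the Minty points at level $k$. The last assertion follows from Theorem 3.1. ∎

### 3.2. Strong convergence

The results of this subsection need neither (A3) nor weak continuity of $g$.

**Theorem 3.3.** Let Assumption 3.1 hold.

(a) Suppose that Assumption 3.2 holds. Suppose also that, for some solution $p$ and some constant $C$, all admissible certificates of $B$ satisfy $\|t-p\|\le C(\|w\|+\sqrt\varepsilon)$. Then $v_m\to p$ and $t_m\to p$.

(b) In the Hilbert setting, suppose that $B$ is hypomonotone and $\chi(s)>0$ for all $s\ge0$. Then (1) has a unique solution, and the hypotheses of (a) hold for a suitable finite chain.

*Proof.* Part (a) follows at once from Lemma 3.2.

For (b), Lemma 3.4 with $a=0$ gives the unique solution and the error bound. The computation (15) with $s=0$ shows that this solution is a $\bar\rho$-Minty point of $B$. Since $s_*=0$, Theorem 3.2 provides a chain. ∎

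If $B$ is strongly pseudomonotone with modulus $a$ and $p$ is a solution, then

$$a\|t-p\|^2\le-B(t,p)\le\varepsilon+\|w\|\,\|t-p\|.$$

So part (a) with $k=0$ contains [26, Theorem 3.2].

**Theorem 3.4.** In the Hilbert setting and the exact mode, let $B$ have the form (2), with $F$ $L$-Lipschitz and $h$ convex and lower semicontinuous. Let $\ell\le L$ be a hypomonotonicity constant, and let $p$ be a $\rho$-Minty point with $\rho s_*<1$.

Use the chain from the proof of Theorem 3.2, so that $k\le2+2\ell/c$. Put $L'=L+s_k$ and choose $\mu=\tau=\omega_m=1$, $\sigma_m=0$, $\zeta=1/2$, $\gamma_0=1/(2L')$. Define

$$\theta_j=\Big(1+c\lambda_j\big(1+4\lambda_j/\beta_j\big)\Big)^{-1},\qquad Q=1+18(L'/c)^2,\qquad N=1083^{\,k-1}Q\,\theta_0^{-2}.$$

(a) Each update at level $0$ takes at most $N$ iterations of (3). For $\eta>0$, a pair $w\in At$ with $\|w\|\le\eta$ is found within

$$N\Big(1+\frac{2\|v_0-p\|^2}{\beta_0^2\eta^2}\Big)$$

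such iterations.

(b) Suppose that $\chi\ge c$ on $[0,\infty)$. Take for $p$ the solution, and take $\rho_0=1/c$ and $\lambda_0=2/c$. Then $N=e^{O(1+L/c)}$ and

$$\|v_{m+1}-p\|^2\le\tfrac{49}{50}\|v_m-p\|^2.$$

*Proof.* For $G\in\mathcal F_j$ with $j\ge1$, let $p_G$ be the solution of its problem.

*A sufficient condition for an update.* By (12), the test (7) at level $j$ holds whenever $\|w'\|\le\beta_j\|w\|/(4\lambda_j)$. Put $d=\|v_m-p_{G^m}\|$, and suppose that the inner run emits a certificate with $\|w'\|\le\theta_jcd$. Then (14) gives $\|t-p_{G^m}\|\le\theta_jd$, so

$$\|w\|\ge\frac{(1-\theta_j)d}{\lambda_j}-\theta_jcd=\frac{4\lambda_j}{\beta_j}\theta_jcd\ge\frac{4\lambda_j}{\beta_j}\|w'\|.$$

Such a certificate therefore triggers an update. For $j\ge1$ we have $\lambda_j=2/c$, $\beta_j=1/c$ and $\theta_j=1/19$.

*Claim.* For $1\le j\le k$ and $0<\theta\le1$, $\mathsf{Run}_j(G,v)$ emits a certificate with $\|w\|\le\theta c\|v-p_G\|$ within $1083^{\,k-j}Q\theta^{-2}$ iterations of (3).

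At level $k$ the step size is constant, and $\|w_m\|\le3L'\|t_m-v_m\|$. The initial projection does not increase the distance to $p_G$. So (11) gives $\sum\|w_m\|^2\le18L'^2\|v-p_G\|^2$. This proves the claim for $j=k$.

At a level $j<k$, (13) reads

$$\|v_{m+1}-q\|^2\le\|v_m-q\|^2-\tfrac12\beta_j^2\|w_m\|^2,\qquad q\in\Omega_j(G). \tag{16}$$

For $j\ge1$, it follows that $\sum\|w_m\|^2\le2c^2\|v-p_G\|^2$. Hence $\lceil2\theta^{-2}\rceil\le3\theta^{-2}$ updates suffice. By the claim at level $j+1$ with $\theta=1/19$, each of them takes at most $361\cdot1083^{\,k-j-1}Q$ iterations. This proves the claim.

The claim with $j=1$ and $\theta=\theta_0$, together with (16) at level $0$, proves (a).

In (b), (7), (12) and (14) give

$$\|v_m-p\|\le\|v_m-t_m\|+\|t_m-p\|\le(2\lambda_0+1/c)\|w_m\|=5\|w_m\|/c.$$

Inserting this in (16) gives the factor $49/50$. The bound on $N$ follows from $\theta_0=1/19$, $k\le2+2L/c$ and $L'\le2L+c/2$. ∎

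## 4. Illustrative examples

We use the exact mode throughout this section.

**Example 4.1.** Let $\mathcal S=E=\mathbb C^2$, regarded as a real Hilbert space. Put $h=0$ and

$$F(x_1,x_2)=(zx_1,Kzx_2),\qquad z=-1+i,\quad K\ge1.$$

The only solution is $0$, and the smallest modulus in (4) is $\rho=1/2$. The best Lipschitz and hypomonotonicity constants are $\sqrt2K$ and $K$. Thus $\rho L$ and $\rho\ell$ are arbitrarily large, and the results of [1, 6, 11, 19, 20] do not apply for $K\ge2$.

An iteration of (3) with steps $a=\tau\gamma_m$ and $b=\mu\gamma_m$ multiplies each coordinate by $1-by+aby^2$, where $y=z$ or $y=Kz$. Since $y^2$ is purely imaginary, this factor has real part at least $1+b$. Hence (3) moves away from the solution, for every choice of its parameters and every $v_0\ne0$.

On the other hand, $\chi(s)=\min\{|z+s|,|Kz+s|\}\ge1$. So Algorithm 3.1 converges linearly by Theorem 3.4(b).

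**Example 4.2.** The test problem of [26] is the Nash–Cournot bifunction

$$B(v,t)=\langle Pv+Qt+q,\ t-v\rangle$$

on a compact box in $\mathbb R^n$, with $Q$ symmetric and positive semidefinite. It has the form (2) with $Fv=(P-Q)v+q$ and $h(t)=\langle Qt,t\rangle$. Thus $At=(P+Q)t+q+N_{\mathcal S}(t)$.

In [26], $P-Q$ is positive semidefinite. Suppose instead that $P+Q$ is a P-matrix, so that for some $a>0$

$$\max_i\ y_i\big((P+Q)y\big)_i\ge a\|y\|^2\qquad\forall y\in\mathbb R^n.$$

The normal cone of a box is monotone in each coordinate. Looking at a maximizing coordinate gives $\chi(s)\ge a$ for all $s\ge0$. Theorem 3.4(b) therefore yields linear convergence.

Nonquadratic kernels are covered too. Let $\varphi(x)=\sum\varphi_i(x_i)$ with $\Lambda^{-1}\le\varphi_i''\le\Lambda$. Then (A2) holds, and the problem for each $B_{s,\xi}$ has a solution $p$, being a continuous variational inequality on a compact convex set.

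Since $g$ is monotone in each coordinate, the same argument gives $\|t-p\|\le\|w\|/a$ for its exact certificates. Moreover,

$$\langle w,g^{-1}(g(t)+\rho w)-t\rangle\ge\rho\|w\|^2/\Lambda.$$

So $p$ is a $(\Lambda/a)$-Minty point. Take $\rho_j=\Lambda/a$ and $\lambda_j=2\Lambda/a$ until $s_k>L$. Lemma 3.3 and Theorem 3.3(a) then give convergence.

We finish with lower bounds. Let $\mathcal S=E$ be a Hilbert space, $h=0$ and $Fx=Tx-b$, with $T$ bounded and linear. Conditions (A1) and (A2) hold. So does (A3): its premise makes $y\mapsto\langle Fx,y\rangle$ bounded below on $E$, which forces $Fx=0$.

A *span method* produces points $x_0=0$ and $x_n\in\operatorname{span}\{Fx_0,\dots,Fx_{n-1}\}$. Started at $0$, both (3) and Algorithm 3.1 are span methods. By induction, $x_n\in\operatorname{span}\{b,\dots,T^{n-1}b\}$. Hence $Fx_n=-q(T)b$ for a real polynomial $q$ of degree at most $n$ with $q(0)=1$.

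**Proposition 4.1.**

(a) For every $\rho>0$, there is such a problem with a unique solution, which is a $\rho$-Minty point, and with $\rho s_*=1$. On this problem, every span method has $\|Fx_n\|\ge\|Fx_0\|$ for all $n$, and the solution is not a weak cluster point of $(x_n)$.

(b) For every $c\in(0,1/2]$, there is such a problem with $\|T\|\le2$ and $\chi\ge c$ on $[0,\infty)$. On this problem, every span method has $\|Fx_n\|\ge\frac12\|Fx_0\|$ for all $n\le e^{1/c}/6$.

*Proof.* (a) On $\ell^2(\mathbb Z)$, let $Te_i=e_{i+1}/\rho$ and $b=e_0$. The solution is $p=\rho e_{-1}$, and $\|x-p\|=\rho\|Fx\|$ gives (4). Since $\|T\|=1/\rho$ and $-1/\rho$ is an approximate eigenvalue of $T$, we have $s_*=1/\rho$.

All $x_n$ lie in the closed span of $\{e_i:i\ge0\}$. This subspace does not contain $p$, and on it $\langle Fx,e_0\rangle=-1$.

(b) Let $n=\lfloor e^{1/c}/6\rfloor$. Let $R$ be the rectangle $-1\le\operatorname{Re}z\le c$, $|\operatorname{Im}z|\le c$, and let $\Sigma$ be the union of its top, bottom and right sides. Take a polynomial $q$ of degree at most $n$ with $q(0)=1$, and put $M=\max_\Sigma|q|$.

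By Bernstein's growth inequality, a polynomial of degree at most $n$ that is bounded by $M$ on $[-1,1]$ is bounded by $(2|y|+1)^nM$ at $y\in\mathbb C$. The map $y=2(z-ic)+1$ sends $[-1,0]+ic\subset\Sigma$ onto $[-1,1]$, and it sends the left side of $R$ into $|y|\le\sqrt5$. Thus $|q|\le6^nM$ on that side.

The harmonic function

$$H(z)=2\exp\Big(-\frac{\pi(1+\operatorname{Re}z)}{3c}\Big)\cos\frac{\pi\operatorname{Im}z}{3c}$$

is positive on $R$ and at least $1$ on the left side. By the maximum principle, $\log|q|\le\log M+(n\log6)H$ on $R$. At $z=0$ this gives

$$\log M\ge-2n(\log6)\,e^{-\pi/(3c)}\ge-\tfrac13\log6,$$

so $M\ge1/2$.

The quantity $\int|q|^2\,d\nu$ is convex and continuous in $q$. It is affine and weak\* continuous in $\nu$ on the compact convex set of probability measures on $\Sigma$. By Sion's minimax theorem [21], the infimum over $q$ and the maximum over $\nu$ may be interchanged. Hence a single measure $\nu$ satisfies $\int|q|^2\,d\nu\ge1/4$ for all the polynomials considered.

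Let $E=L^2(\nu;\mathbb C)$, regarded as a real Hilbert space. Let $T$ be multiplication by $z$, and let $b=1$. Then $\|T\|\le2$, and $\chi(s)\ge\operatorname{dist}(-s,\Sigma)\ge c$ for $s\ge0$. Finally, $\|q(T)b\|\ge\frac12\|b\|$ for all these $q$, which proves the assertion. ∎

Part (a) shows that the strict inequality in Theorem 3.2 cannot be relaxed. Part (b) shows that the factor $e^{O(1+L/c)}$ in Theorem 3.4(b) is optimal for span methods, up to the constant in the exponent.

## 5. Conclusions

Nesting the scheme of [26] extends its weak and strong convergence theorems to equilibrium problems that need not have a Minty point. For hypomonotone problems in Hilbert space, the admissible weak Minty modulus is governed by $s_*$ rather than by the Lipschitz constant, and $\rho s_*<1$ is sharp for span methods.

The parameters of the chain must be supplied, and we have not optimized the constants or tested the method numerically. In general Banach spaces, our criterion for the existence of a chain covers depth one only. A counterpart of Theorem 3.2 for these spaces is left open.
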